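# A short proof of the sequential implicit function theorem for Newton's method

Claude

*Autonomous unpublished manuscript*

**Abstract** Dontchev and Rockafellar proved that, near a solution of a parameterized generalized equation in Banach spaces, the sequence of Newton iterates is a Lipschitz function of the starting point and the parameter. Their assumptions are strong regularity of the linearization, Lipschitz continuity of the smooth term in the parameter, and Lipschitz continuity of its derivative. We prove this theorem, including the bounds on the moduli and the uniform quadratic convergence, from one identity and the contraction mapping principle. No implicit function theorem or perturbation theorem is used. We also show that, for a Lipschitz continuous derivative, three side conditions can be removed from the inverse function version.

**Keywords** Newton's method, generalized equations, strong regularity, implicit function theorems, contraction mapping principle.

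**Mathematics Subject Classification** 49J53, 49K40, 65J15, 90C31

## 1 Introduction and Background

For a smooth equation $f(p,x)=0$, the classical implicit function theorem and the local theory of Newton's method start from the same hypothesis, the invertibility of the derivative in $x$ at a solution. The first describes how the solution moves with $p$, and the second how to compute it. It is natural to ask whether the whole computation moves with $p$ as regularly as the solution does.

We consider this question for the *generalized equation*

$$f(p,x)+F(x)\ni 0, \tag{1.1}$$

where $P$, $X$, $Y$ are Banach spaces, $f:P\times X\to Y$ is a function and $F:X\rightrightarrows Y$ is an arbitrary set-valued mapping. Equations, constraint systems and variational inequalities all have this form. Throughout, $f$ is Fréchet differentiable in $x$, and $f$ and $D_xf$ are continuous in $(p,x)$. The *solution mapping* is

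$$S(p)=\{x\mid f(p,x)+F(x)\ni 0\}.$$

Robinson [10] found that the right substitute for invertibility is strong regularity of the linearization, and Josephy [9] used it to prove convergence of Newton's method for variational inequalities. Building on Dontchev [3], Dontchev and Rockafellar [6] answered the question above with an implicit function theorem in which the unknown is the entire Newton sequence; see also [5, Chapter 6]. A counterpart under metric regularity is given in [1].

The proof in [6] relies on Robinson's theorem and on a theorem about stability of strong regularity under perturbation. It inverts the linearization at moving base points and sets up three fixed point problems for each iterate. A shorter route is to regard the current iterate as one more parameter and to study a single step. This idea is familiar from convergence proofs, see [7,8,9].

The work closest to ours is by Cunis and Kolmanovsky [2]. They obtain a Lipschitz estimate for one step from a two-parameter form of Robinson's theorem, based on [4], and observe that a stability estimate of [6] follows. That route still needs the implicit function theorem. It also needs Lipschitz bounds for the linearization, which are hypotheses in [2], and a separate argument for quadratic convergence.

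We use the reduction to one step, and also Robinson's device [10] of turning an inclusion into a fixed point equation by inverting the linearization at the reference point. Neither idea is ours. Our observation is that the resulting fixed point map satisfies a single inequality, (2.5) below, from which everything follows by substitution. It yields the existence and uniqueness of the iterates, the solution and its Lipschitz continuity, the quadratic convergence with the constant of [6], and the Lipschitz estimate for sequences.

Section 2 contains the inequality and the uniform convergence theorem [6, Theorem 2.1]. Section 3 contains the main theorem [6, Theorem 3.1] and a sharper form of its inverse version [6, Theorem 3.2]. We first fix the terminology. Closed balls are written $B_a(x)$, and products carry the sum norm.

**Lipschitz moduli.** For a function $\varphi$, the modulus $\operatorname{lip}(\varphi;\bar z)$ is the infimum of its Lipschitz constants on neighborhoods of $\bar z$. For a function of $(p,x)$, the partial modulus $\widehat{\operatorname{lip}}_p(\varphi;(\bar p,\bar x))$ is the infimum of the $\nu$ such that

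$$\|\varphi(p,x)-\varphi(p',x)\|\le\nu\|p-p'\|$$

for all $p,p'$ near $\bar p$ and all $x$ near $\bar x$. Partial moduli in other variables are defined in the same way.

**Localizations and strong regularity.** Let $M$ be a set-valued mapping and $\bar v\in M(\bar z)$. A function $m$ is a *single-valued localization* of $M$ at $\bar z$ for $\bar v$ if there are neighborhoods $Z$ of $\bar z$ and $W$ of $\bar v$ such that $M(z)\cap W=\{m(z)\}$ for all $z\in Z$. It is a *Lipschitz localization* if, in addition, it is Lipschitz continuous on $Z$. By continuity, any two Lipschitz localizations at $\bar z$ for $\bar v$ agree near $\bar z$. A mapping is *strongly regular* at $\bar x$ for $\bar y$ if its inverse has a Lipschitz localization at $\bar y$ for $\bar x$.

Beyond elementary calculus, the proofs use only the following fact.

**Theorem 1.1 (contraction mapping principle).** *A mapping of a closed ball of a Banach space into itself with a Lipschitz constant less than $1$ has exactly one fixed point.*

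## 2 The Newton step and uniform convergence

**Newton's method.** We call $x$ a *Newton iterate from $w$ for $p$* if

$$f(p,w)+D_xf(p,w)(x-w)+F(x)\ni 0. \tag{2.1}$$

A *Newton sequence from $u$ for $p$* is a sequence $(x_1,x_2,\dots)$ in which $x_{k+1}$ is a Newton iterate from $x_k$ for $p$ for every $k\ge0$, with $x_0=u$.

Let $l_\infty(X)$ be the space of bounded sequences in $X$, with norm $\sup_{k\ge1}\|x_k\|$. Let $\Xi(u,p)\subset l_\infty(X)$ be the set of bounded Newton sequences from $u$ for $p$. Fix $\bar x\in S(\bar p)$, so that $\bar\xi=(\bar x,\bar x,\dots)$ belongs to $\Xi(\bar x,\bar p)$, and put

$$A=D_xf(\bar p,\bar x),\qquad G(x)=f(\bar p,\bar x)+A(x-\bar x)+F(x).$$

The assumptions are those of [6, Theorem 2.1]:

**(A1)** $G$ is strongly regular at $\bar x$ for $0$, with $\sigma$ a Lipschitz localization of $G^{-1}$ at $0$ for $\bar x$.

**(A2)** $\widehat{\operatorname{lip}}_p(f;(\bar p,\bar x))<\infty$ and $\widehat{\operatorname{lip}}_x(D_xf;(\bar p,\bar x))<\infty$.

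The difference between the linearization at $(\bar p,\bar x)$ and the one at $(p,w)$ is

$$r(p,w,x)=f(\bar p,\bar x)+A(x-\bar x)-f(p,w)-D_xf(p,w)(x-w),$$

and (2.1) says exactly that

$$r(p,w,x)\in G(x). \tag{2.2}$$

Thus $G$ is the only mapping we have to invert.

**Lemma 2.1 (basic inequality).** *Assume* (A1) *and* (A2), *and fix*

$$0<\varepsilon<\tfrac12,\quad \kappa>\operatorname{lip}(\sigma;0),\quad \nu>\widehat{\operatorname{lip}}_p(f;(\bar p,\bar x)),\quad \mu>\widehat{\operatorname{lip}}_x(D_xf;(\bar p,\bar x)).$$

*Let $a>0$ be sufficiently small, in particular so that*

$$3\kappa\mu a\le\varepsilon, \tag{2.3}$$

*and put $U=B_a(\bar x)$ and $Q=B_{a/(3\kappa\nu)}(\bar p)$. Then $T=\sigma\circ r$ maps $Q\times U\times U$ into $U$, and on this set*

$$x\text{ is a Newton iterate from }w\text{ for }p\iff x=T(p,w,x), \tag{2.4}$$

$$\begin{aligned}\|T(p,w,x)-T(p',w',x')\|\le{}&\varepsilon\|x-x'\|+\tfrac12\kappa\mu\|w-w'\|^2+\kappa\nu\|p-p'\|\\&+\kappa\|D_xf(p',w')-D_xf(p,w)\|\,\|x'-w'\|.\end{aligned} \tag{2.5}$$

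*Proof.* Take neighborhoods $V$ of $0$ and $W$ of $\bar x$ such that $G^{-1}(y)\cap W=\{\sigma(y)\}$ for $y\in V$ and $\sigma$ is $\kappa$-Lipschitz on $V$. The function $r$ is continuous and vanishes at $(\bar p,\bar x,\bar x)$. So for small $a$ we have $U\subset W$ and $r(Q\times U\times U)\subset V$, and (2.4) follows from (2.2).

For small $a$ it is also true on $Q\times U$ that $f$ is $\nu$-Lipschitz in $p$, that $D_xf$ is $\mu$-Lipschitz in $x$, and that $\kappa\|A-D_xf\|\le\varepsilon$. Expanding both sides verifies the identity

$$\begin{aligned}r(p,w,x)-r(p',w',x')={}&[A-D_xf(p,w)](x-x')\\&+[f(p,w')-f(p,w)-D_xf(p,w)(w'-w)]\\&+[f(p',w')-f(p,w')]\\&+[D_xf(p',w')-D_xf(p,w)](x'-w').\end{aligned}$$

The second line on the right is a Taylor remainder, of norm at most $\int_0^1\mu t\|w-w'\|^2\,dt=\frac12\mu\|w-w'\|^2$. Since $\sigma$ is $\kappa$-Lipschitz, the four lines give the four terms of (2.5).

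Finally, $T(\bar p,\bar x,\bar x)=\sigma(0)=\bar x$. Taking $(p',w',x')=(\bar p,\bar x,\bar x)$ in (2.5), we get

$$\|T(p,w,x)-\bar x\|\le\varepsilon a+\tfrac12\kappa\mu a^2+\tfrac a3\le\tfrac a2+\tfrac a{12}+\tfrac a3<a.\qquad\square$$

The last term of (2.5) vanishes when $x'=w'$, which is the case when we compare with a solution of (1.1). For this reason the next theorem needs no Lipschitz continuity of $D_xf$ in $p$. Its first assertion is Robinson's theorem in the present setting.

**Theorem 2.2 (uniform quadratic convergence).** *Assume* (A1) *and* (A2). *Then $S$ has a Lipschitz localization $s$ at $\bar p$ for $\bar x$, with*

$$\operatorname{lip}(s;\bar p)\le\operatorname{lip}(\sigma;0)\cdot\widehat{\operatorname{lip}}_p(f;(\bar p,\bar x)). \tag{2.6}$$

*For every $\gamma>\frac12\operatorname{lip}(\sigma;0)\cdot\widehat{\operatorname{lip}}_x(D_xf;(\bar p,\bar x))$ there are closed balls $U$ around $\bar x$ and $Q$ around $\bar p$ with the following property. For each $(u,p)\in U\times Q$, exactly one Newton sequence $\xi(u,p)=(x_1,x_2,\dots)$ from $u$ for $p$ has all its terms in $U$. It converges to $s(p)$, and*

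$$\|x_{k+1}-s(p)\|\le\gamma\|x_k-s(p)\|^2\quad\text{for all }k\ge0. \tag{2.7}$$

*In particular, $\xi$ is a single-valued localization of $\Xi$ at $(\bar x,\bar p)$ for $\bar\xi$.*

*Proof.* Apply Lemma 2.1. Distances in $U$ are at most $2a$, so for $p'=p$ the second and fourth terms of (2.5) add up to at most $3\kappa\mu a\|w-w'\|$. By (2.3),

$$\|T(p,w,x)-T(p,w',x')\|\le\varepsilon\|x-x'\|+\varepsilon\|w-w'\|.$$

Hence both $x\mapsto T(p,w,x)$ and $x\mapsto T(p,x,x)$ are contractions of $U$. By Theorem 1.1 and (2.4), the first provides exactly one Newton iterate in $U$ from each $w\in U$, and therefore exactly one sequence $\xi(u,p)$. The second provides exactly one point $s(p)$ in $S(p)\cap U$, because (2.1) with $w=x$ is (1.1).

Taking $w=x=s(p)$ and $w'=x'=s(p')$ in (2.5), and bounding the second term as before, we obtain

$$(1-2\varepsilon)\|s(p)-s(p')\|\le\kappa\nu\|p-p'\|.$$

So $s$ is a Lipschitz localization of $S$, and near $\bar p$ it does not depend on the constants chosen. Letting $\varepsilon$, $\kappa$, $\nu$ decrease to their lower bounds gives (2.6).

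Taking $p'=p$, $(w,x)=(x_k,x_{k+1})$ and $w'=x'=s(p)$ in (2.5), we obtain

$$\|x_{k+1}-s(p)\|\le\frac{\kappa\mu}{2(1-\varepsilon)}\|x_k-s(p)\|^2\le\frac13\|x_k-s(p)\|,$$

where the last step uses $\|x_k-s(p)\|\le2a$ and (2.3). Thus $x_k\to s(p)$. Given $\gamma$, the constants can be chosen with $\kappa\mu\le2(1-\varepsilon)\gamma$, and then (2.7) holds. The last assertion holds because the sequences with all terms in $U$ form the ball $B_a(\bar\xi)$ of $l_\infty(X)$. $\square$

## 3 The implicit function theorem for Newton sequences

The main theorem of [6] takes one more substitution in (2.5).

**Theorem 3.1 (sequential implicit function theorem).** *Assume* (A1), (A2) *and $\operatorname{lip}(D_xf;(\bar p,\bar x))<\infty$. Then the localization $\xi$ of Theorem 2.2 is Lipschitz continuous near $(\bar x,\bar p)$ as a function into $l_\infty(X)$, and*

$$\widehat{\operatorname{lip}}_u(\xi;(\bar x,\bar p))=0,\qquad \widehat{\operatorname{lip}}_p(\xi;(\bar x,\bar p))\le\operatorname{lip}(\sigma;0)\cdot\widehat{\operatorname{lip}}_p(f;(\bar p,\bar x)). \tag{3.1}$$

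*Proof.* Apply Lemma 2.1 with $\mu>\operatorname{lip}(D_xf;(\bar p,\bar x))$. Take $a$ so small that $D_xf$ is $\mu$-Lipschitz on $Q\times U$ and that $U$ and $Q$ lie in the balls on which $\xi$ was defined. The first paragraph of the preceding proof gives a Newton sequence in $U$ for each $(u,p)\in U\times Q$, and by uniqueness it is $\xi(u,p)$.

Let $(x_k)=\xi(u,p)$ and $(x_k')=\xi(u',p')$, where $u,u'\in U$ and $p,p'\in Q$. Take $(w,x)=(x_k,x_{k+1})$ and $(w',x')=(x_k',x_{k+1}')$ in (2.5). Its second term is at most $\kappa\mu a\|x_k-x_k'\|$, and its fourth is at most $2\kappa\mu a(\|x_k-x_k'\|+\|p-p'\|)$. So by (2.3),

$$\|x_{k+1}-x_{k+1}'\|\le\varepsilon\|x_{k+1}-x_{k+1}'\|+\varepsilon\|x_k-x_k'\|+(\kappa\nu+\varepsilon)\|p-p'\|.$$

The number $d=\|\xi(u,p)-\xi(u',p')\|_\infty$ is finite, and $\|x_k-x_k'\|\le d+\|u-u'\|$ for all $k\ge0$. Taking the supremum over $k$ yields

$$(1-2\varepsilon)\,d\le\varepsilon\|u-u'\|+(\kappa\nu+\varepsilon)\|p-p'\|.$$

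Thus $\xi$ is Lipschitz continuous on $U\times Q$. Letting $\varepsilon$, $\kappa$, $\nu$ decrease to their lower bounds gives (3.1). $\square$

The proof explains the agreement between (2.6) and (3.1) noted in [6]. Both bounds come from the third term of (2.5). The only other dependence on $p$ is multiplied by the length of a Newton step, which is small near $(\bar x,\bar p)$.

For the inverse version, let $P=Y$ and $f(p,x)=g(x)-p$, where $g:X\to Y$ is continuously differentiable and $\bar p\in g(\bar x)+F(\bar x)$. Then $S=(g+F)^{-1}$ and $G=H-\bar p$, where

$$H(x)=g(\bar x)+Dg(\bar x)(x-\bar x)+F(x).$$

**Theorem 3.2 (sequential inverse function theorem).** *In this setting, assume $\operatorname{lip}(Dg;\bar x)<\infty$. The following are equivalent:*

(a) *$(g+F)^{-1}$ has a Lipschitz localization $s$ at $\bar p$ for $\bar x$;*

(b) *$H^{-1}$ has a Lipschitz localization $\tau$ at $\bar p$ for $\bar x$;*

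(c) *$\Xi$ has a Lipschitz localization $\xi$ at $(\bar x,\bar p)$ for $\bar\xi$.*

*When they hold, $\xi(u,p)$ converges to $s(p)$ for all $(u,p)$ near $(\bar x,\bar p)$, and*

$$\widehat{\operatorname{lip}}_u(\xi;(\bar x,\bar p))=0,\qquad \widehat{\operatorname{lip}}_p(\xi;(\bar x,\bar p))=\operatorname{lip}(\tau;\bar p)=\operatorname{lip}(s;\bar p).$$

*Proof.* Condition (b) is (A1). By Theorems 2.2 and 3.1 it implies (a), (c), the convergence and the vanishing of $\widehat{\operatorname{lip}}_u(\xi;(\bar x,\bar p))$. The same theorems show that $\operatorname{lip}(s;\bar p)$ and $\widehat{\operatorname{lip}}_p(\xi;(\bar x,\bar p))$ are at most $\operatorname{lip}(\tau;\bar p)$. It remains to derive (b), with the opposite inequality, from each of (a) and (c).

Assume (a). We use the standard exchange of roles between a mapping and its linearization. Apply Theorem 2.2 with $g+F$ in place of $F$ and with

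$$g(\bar x)+Dg(\bar x)(x-\bar x)-g(x)-p$$

in place of $f(p,x)$. The solution mapping is then $H^{-1}$. The linearization is $g+F-\bar p$, which is strongly regular at $\bar x$ for $0$ by (a). This gives (b), with $\operatorname{lip}(\tau;\bar p)\le\operatorname{lip}(s;\bar p)$.

Assume (c). By the continuity of $\xi$, there are $a\ge b>0$ and a neighborhood $Q$ of $\bar p$ such that

$$\Xi(u,p)\cap B_a(\bar\xi)=\{\xi(u,p)\}\quad\text{for all }(u,p)\in B_b(\bar x)\times Q.$$

Let $\tau(p)$ be the first term of $\xi(\bar x,p)$, and shrink $Q$ so that $\tau(Q)\subset B_b(\bar x)$. The Newton iterates from $\bar x$ for $p$ are exactly the points of $H^{-1}(p)$, so $\tau(p)\in H^{-1}(p)$.

Conversely, let $p\in Q$ and $x\in H^{-1}(p)\cap B_b(\bar x)$. Then $x$ followed by $\xi(x,p)$ is a Newton sequence from $\bar x$ for $p$ that lies in $B_a(\bar\xi)$. It must be $\xi(\bar x,p)$, so $x=\tau(p)$. Hence $\tau$ is a Lipschitz localization of $H^{-1}$, and by its definition $\operatorname{lip}(\tau;\bar p)\le\widehat{\operatorname{lip}}_p(\xi;(\bar x,\bar p))$. $\square$

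**Remark.** In [6, Theorem 3.2] the graph of $F$ is assumed locally closed, and (c) is supplemented by two requirements: that $\widehat{\operatorname{lip}}_u(\xi;(\bar x,\bar p))<1$ and that the sequences $\xi(u,p)$ converge. Theorem 3.2 shows that the closedness assumption is unnecessary and that both requirements follow from (c).

The Lipschitz continuity of $Dg$ is implicit in [6, Theorem 3.2], whose proof invokes the two preceding theorems. We did not use it to derive (b) from (c), but it cannot be dropped from the equivalence. For $g(x)=x+|x|^{3/2}$ on $\mathbb R$, with $F=0$ and $\bar x=\bar p=0$, condition (a) holds. Yet for every $p\ne0$ the first iterate $u+(p-g(u))/g'(u)$ fails to be Lipschitz in $u$ near $0$.
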